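# Sampling Latent Traits at the Cost of Penalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EM algorithm of Li, Gibbons and Ročková for sparse multidimensional item response theory (MIRT) alternates between sampling unified skew-normal posteriors and fitting penalized probit regressions. We prove that the first task reduces to regressions of the second kind. For $J$ items, $K$ factors and discriminations at most $L$, a posterior draw within total variation $\varepsilon$ can be generated from $(1+L^2)\,\mathrm{polylog}(JKL/\varepsilon)$ ridge-penalized fits and weighted least-squares solves. This holds for all intercepts and response patterns, without a warm start and without any assumption on the sparsity, coherence or conditioning of the loadings. The result extends to ordinal, continuous and logistic items, and to Bayesian probit and logistic regression in arbitrary dimension. Combined with accelerated gradient descent, it gives a sampler whose number of data passes grows as the square root of the condition number and only polylogarithmically in the dimension. The main step shows that the law of the posterior score can be computed by a globally contracting iteration, even when the curvature at the mode is badly wrong.

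*Keywords:* EM algorithm; Unified skew-normal distribution; Log-concave sampling; Moment measure; Warm start

## 1 Introduction

In the probit MIRT model, a subject with latent trait $\theta\sim N(0,I_K)$ answers item $j$ according to
$$Y_j\mid\theta\sim\mathrm{Bernoulli}\big(\Phi(b_j^\top\theta+d_j)\big),\qquad j=1,\dots,J,$$
where $b_j^\top$ is the $j$-th row of the loading matrix $B$. Li, Gibbons and Ročková [1] estimate a sparse $B$ with an unknown number of columns by EM. Their M-step consists of penalized probit regressions. Their E-step samples the posterior of $\theta$, which is unified skew-normal [2], by minimax tilting [3].

The two steps scale very differently. Convex regression is tractable in high dimension, whereas minimax tilting deteriorates beyond a few hundred dimensions [4]. Markov chains have polynomial guarantees, but these grow with the test. The Albert–Chib sampler needs order $1+\|B\|^2$ sweeps, up to logarithms [5], and $\|B\|^2$ is of order $J$ whenever there is a general factor. General log-concave samplers achieve $\tilde O((1+\|B\|^2)\sqrt K)$ gradient evaluations, and the main obstacle to that bound was producing a warm start [6]; see [7] for recent improvements. The closest result to ours is that of Lee, Song and Vempala [8]. They obtain polylogarithmic iteration counts for regression posteriors when both the condition number and the absolute row sums of $BB^\top$ are polylogarithmic.

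Another line of work samples by solving randomly perturbed optimization problems [9, 10, 11]. Such schemes can be exact for Gaussian posteriors. Otherwise they are approximations, or need a correction whose cost can grow rapidly with the dimension.

This paper shows that polylogarithmically many perturbed fits suffice for any inverse polynomial accuracy, on every dataset with bounded discriminations. We use the proximal sampler [12, 13] as an outer loop and collocation for Hamiltonian dynamics [8] as an inner one. Measuring progress through the score is suggested by work on Newton and mirror Langevin diffusions [14, 15]. There are two new ingredients. A contraction theorem for a refitting step removes the need for a warm start, and a self-bounding argument removes the incoherence assumption of [8].

Section 2 gives an example that shows the difficulty. Section 3 states the main theorem, and Section 4 develops the algorithm. Section 5 treats other item types, and Section 6 concludes. All proofs are in the Appendix.

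## 2 Where the Mode Misleads

One might hope to fit the model once and precondition a sampler by the Hessian at the mode. To see why this fails, consider $K$ correctly answered items with likelihoods $\Phi(\theta_k)$. The coordinates are then independent a posteriori, with mode $0.506\ldots$ and mean $1/\sqrt\pi=0.564\ldots$. Put $s=K^{-1/2}\sum_k\theta_k$, and add $K$ correctly answered items with likelihood $\Phi(s-0.53\sqrt K)$. Every discrimination equals one.

For large $K$ the added items barely change the posterior, under which $s$ is near $0.564\sqrt K$ with variance of order one. At the mode, however, they are binding, and they hold $s$ near $0.53\sqrt K$. The stationarity equation shows that their curvature there is of order $\sqrt{K\log K}$.

The mode is therefore order $\sqrt K$ standard deviations away in the direction of $s$, and its Hessian is wrong by a polynomial factor. Which items are binding depends on posterior means that we cannot yet sample. Our algorithm has to resolve this circularity.

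## 3 Sampling at the Cost of Optimization

Consider a posterior $\Pi\propto e^{-V}$ on $\mathbb R^K$ with
$$V(\theta)=\tfrac12|\theta|^2+\sum_{j=1}^J v_j(b_j^\top\theta).$$
For probit items, $v_j(x)=-\log\Phi((2Y_j-1)(x+d_j))$. We assume:

- **(A)** $|b_j|\le L$ for all $j$.
- **(B)** Each $v_j$ is smooth, and $0\le v_j''\le A$.
- **(C)** With $\eta=1/(JL^2)$, we have $|v_j^{(m+2)}|\le m!\,M^m(v_j''+\eta)$ for all $m\ge1$.

Assumption (C) is an all-order version of Bach's generalized self-concordance [16]. The slack $\eta$ accommodates the probit link. We increase $M$ if necessary so that $\kappa:=LM\ge1$, and set
$$\ell=\log\big(2JK\kappa(1+AL^2)/\varepsilon\big).$$
The notation $\tilde O$ hides fixed powers of $\ell$.

We count three operations, in exact real arithmetic with access to Gaussian variates.

- A **fit** minimizes $\frac\lambda2|\theta|^2-g^\top\theta+\sum_jv_j(b_j^\top\theta)$ for given $\lambda\ge1$ and $g$. This is the original regression with a recentered ridge penalty.
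- A **solve** applies the inverse Hessian of such an objective, at a given point, to a vector.
- A **pass** multiplies a vector by $B$ and $B^\top$, evaluates each $v_j'$ and $v_j''$ once, and performs $O(J+K)$ further operations.

**Theorem 3.1.** *Under assumptions (A)–(C), for every $\varepsilon\in(0,1/2)$, Algorithm 1 returns a point whose law is within total variation $\varepsilon$ of $\Pi$. It uses $O(\kappa^2\ell^{10})$ fits, $O(\kappa^2\ell^{13})$ solves and $\tilde O(\kappa^2)$ passes. The fits and solves need only be accurate to $e^{-C\ell}$ for an absolute constant $C$.*

Section 5 shows that probit items satisfy the assumptions with $A=1$ and $M=O(\log(eJL^2))$ when $L\ge1$. Each draw in the E-step of [1] therefore costs $\tilde O(L^2)$ fits and solves, whatever the intercepts and responses.

The reduction also runs in the other direction. Replacing $V$ by $\beta V$ and rescaling $\theta$ replaces $(L,A,\eta)$ by $(L/\sqrt\beta,\beta A,\beta\eta)$, so (A)–(C) are preserved. A draw from $e^{-\beta V}$ has mean squared distance at most $K/\beta$ from the minimizer. Over this class, with $\kappa$ polylogarithmic, sampling thus cannot be substantially easier than optimization.

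Any optimizer can be inserted in Theorem 3.1. Accelerated gradient descent gives a bound with no oracle.

**Corollary 3.2.** *Under assumptions (A)–(C), a draw within total variation $\varepsilon$ can be generated in an expected*
$$\tilde O\big(\kappa^2+\kappa\sqrt A\,\|B\|\big)$$
*passes, where $\|B\|$ is the operator norm and $\tilde O$ also hides $\log(2+L\max_j|v_j'(0)|)$.*

For probit items with bounded discriminations, this is $\tilde O(1+\|B\|)$ passes, each linear in $J$, $K$ and the number of nonzero loadings. The corresponding iteration counts are $\tilde O(1+\|B\|^2)$ in [5] and $\tilde O((1+\|B\|^2)\sqrt K)$ in [6].

## 4 The Draw-and-Refit Algorithm

Below, $C$ and $c_0$ denote positive absolute constants that may change from line to line. We fix
$$\delta=\ell^{-4},\qquad h=\delta^2/\kappa^2,\qquad n=\lceil C_1\ell\rceil,$$
where $C_1$ is a large absolute constant. After decreasing $\varepsilon$ by a constant factor, we may assume that $\ell$ is sufficiently large given $C_1$.

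### 4.1 Algorithm Setup

The proximal sampler [12] alternates $y\sim N(\theta,hI)$ with a draw from
$$\mu\propto e^{-G},\qquad G(\theta)=V(\theta)+\frac{|\theta-y|^2}{2h}.$$
Our task is to sample $\mu$. Our $h$ is only polylogarithmically small, so $G$ can still have a polynomially large condition number.

It is convenient to normalize $G$. Add $\eta x^2/2$ to every $v_j$, and compensate in the quadratic term. Its matrix becomes $Q=(1+h^{-1})I-\eta B^\top B\succeq h^{-1}I$. Now replace $\theta$ by $Q^{1/2}\theta$, $b_j$ by $MQ^{-1/2}b_j$, and $v_j(x)$ by $v_j(x/M)$. Keeping the same letters and writing $w_j=v_j''$, we obtain
$$G(\theta)=\tfrac12|\theta|^2+q^\top\theta+\sum_jv_j(b_j^\top\theta)+\text{const},$$
$$|b_j|\le\delta,\qquad 0<w_j\le1+AL^2,\qquad |w_j^{(m)}|\le m!\,w_j. \tag{1}$$
In particular, $\log w_j$ is 1-Lipschitz. The two steps below commute with linear changes of variables, so $Q^{1/2}$ is never computed.

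### 4.2 The Draw Step

Fix a smooth cutoff $0\le\zeta_0\le1$ that equals one on $[-\frac12,\frac12]$, vanishes outside $[-1,1]$, and satisfies $|\zeta_0^{(m)}|\le C^m(m!)^2$. The usual construction from $e^{-1/t}$ has these properties. Put $\zeta(x)=\zeta_0(x/\rho)$ for a small absolute constant $\rho\le1$.

Given a center $c$, write $u_j=b_j^\top c$ and define $\varphi_j$ by $\varphi_j(0)=0$ and
$$\varphi_j'(x)=w_j(u_j)x+\zeta(x)\big[v_j'(u_j+x)-v_j'(u_j)-w_j(u_j)x\big].$$
The *surrogate* at $c$ is $\mu_c\propto e^{-G_c}$, where
$$G_c(c+z)=\nabla G(c)^\top z+\tfrac12|z|^2+\sum_j\varphi_j(b_j^\top z).$$
Thus $\nabla G_c(\theta)=\nabla G(\theta)$ whenever $\max_j|b_j^\top(\theta-c)|\le\rho/2$.

By (1), $|\varphi_j''-w_j(u_j)|\le C\rho\,w_j(u_j)$. We fix $\rho$ small. The Leibniz rule then gives, uniformly in $x$,
$$\tfrac12\le\frac{\varphi_j''}{w_j(u_j)}\le2,\qquad \frac{|\varphi_j^{(m+2)}|}{w_j(u_j)}\le C^m(m!)^2\quad(m\ge1),\qquad \frac{|\partial_{u_j}\varphi_j''|}{w_j(u_j)}\le C. \tag{2}$$
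Hence the Hessian of $G_c$ is everywhere within a factor of two of $H=\nabla^2G(c)$.

We sample $\mu_c$ by Hamiltonian steps of length $\tau=1/8$. Let $\mathcal I$ denote polynomial interpolation at the $n$ Gauss–Legendre nodes of $[0,1]$. Given $z$, draw $p\sim N(0,H^{-1})$, put $z^0(t)=z+\tau tp$, and iterate
$$z^{i+1}(t)=z+\tau tp-\tau^2\int_0^t(t-r)\,\mathcal I\big[H^{-1}\nabla G_c(c+z^i)\big](r)\,dr. \tag{3}$$
The step returns $z^n(1)$ and costs $O(n^2)$ solves. Drawing $p$ costs one solve, because $\xi_0+\sum_j\sqrt{w_j(u_j)}\,\xi_jb_j\sim N(0,H)$ for independent standard Gaussians $\xi_0\in\mathbb R^K$ and $\xi_j\in\mathbb R$.

**Proposition 4.1.** *For every $c$, the point $\tilde\theta=c+z$ obtained after $512n$ steps from $z=0$ satisfies*
$$W_2(\mathrm{Law}(\tilde\theta),\mu_c)\le Cn^32^{-n}\big(\sqrt K+|\nabla G(c)|\big).$$

Here $W_2$ is the quadratic Wasserstein distance. The proof is in Appendix B.

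### 4.3 The Refit Step

If $c$ is poorly chosen, $\mu_c$ can be far from $\mu$. We therefore discard the location of $\tilde\theta$ and keep only its score. The new center solves
$$\nabla G(c^+)=\nabla G_c(\tilde\theta), \tag{4}$$
which takes one fit.

Let $\pi$ be the law of $\nabla G$ under $\mu$, and $\pi_c$ the law of $\nabla G_c$ under $\mu_c$. These are *moment measures* in the sense of [17]. If the right side of (4) had law $\pi$, then $c^+$ would have law $\mu$. The next theorem shows that each round brings it closer to $\pi$, from any starting point.

**Theorem 4.2.** *There is a set $\mathcal T$ with $\mu(\mathcal T)\ge1-e^{-c_0\ell^2}$ such that, for every $c^*\in\mathcal T$ and every $c\in\mathbb R^K$,*
$$W_2(\pi_c,\pi)\le C\ell^{-2}\,|\nabla G(c)-\nabla G(c^*)|+e^{-c_0\ell^2}.$$

The proof is in Appendix C.

### 4.4 The Full Algorithm

> **Algorithm 1: Draw-and-Refit**
>
> 1. Set $\theta=\arg\min V$.
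> 2. Repeat $\lceil n/h\rceil$ times:
>    - Draw $y\sim N(\theta,hI)$, form $G$, and set $c=\arg\min G$.
>    - Repeat $n$ times: draw $\tilde\theta$ as in Proposition 4.1, and replace $c$ by the solution of (4).
>    - Set $\theta=c$, in the original coordinates.
> 3. Return $\theta+\sigma\xi$, where $\xi\sim N(0,I)$ and $\sigma=\varepsilon/\sqrt{K(1+JAL^2)}$.

The last line converts Wasserstein accuracy into total variation accuracy. Appendix D assembles the proofs of Theorem 3.1 and Corollary 3.2.

## 5 Extension to Mixed Data Types

Assumptions (B) and (C) concern one item at a time, so item types can be mixed freely. A continuous item has quadratic $v_j$, and (C) is immediate. A logistic item has $v''(x)=e^x/(1+e^x)^2$, up to a shift. Then $|v''(x+z)|\le Cv''(x)$ for complex $|z|\le1$, and Cauchy's estimate gives $M=O(1)$. Binary and graded probit items are covered by the following result, proved in Appendix E.

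**Proposition 5.1.** *Let $I$ be an interval with nonempty interior, possibly unbounded. Let $Z\sim N(0,1)$ and $v(x)=-\log P(x+Z\in I)$. Then $0\le v''\le1$, and for all $\eta\in(0,1]$ and $m\ge1$,*
$$|v^{(m+2)}|\le m!\,\big(C\log(e/\eta)\big)^m(v''+\eta).$$

The theorem also applies to the truncated normal laws for which minimax tilting was designed. Suppose $X$ is Gaussian with unit variances and covariance $\Sigma\succeq\lambda I$. Factor $\Sigma/\lambda-I=BB^\top$, so that $X=EX+\sqrt\lambda(B\theta+Z)$ with $Z\sim N(0,I)$ and $|b_j|^2\le1/\lambda$.

Given that $X$ lies in a box, $\theta$ has a posterior of the above form. Given also $\theta$, the coordinates of $X$ are independent truncated normals. Thus, after the factorization, $\tilde O(1/\lambda)$ fits and solves suffice for every box, however small its probability.

## 6 Discussion

For bounded discriminations, the E-step of sparse MIRT needs only polylogarithmically many regressions per draw, at any test length and any number of factors. Every advance in fitting these regressions carries over to posterior sampling.

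The result has three limitations. The draws are accurate to any prescribed $\varepsilon$, but they are not exact. The powers of $\ell$ are large and unoptimized, and we make no claim of practical speed. Finally, the cost is quadratic in $L$, so the limit of infinitely discriminating items, which amounts to Gaussian sampling on a general polyhedron, is not covered. Whether the dependence on $L$ can also be made polylogarithmic remains open.

# Appendix

## A Standard Facts

Let $\nu\propto e^{-U}$ be a law on $\mathbb R^K$, where $\nabla^2U$ is bounded and $\nabla^2U\succeq\alpha I$. We use the following facts [18, 19].

- **(F1)** $\operatorname{Var}F\le\alpha^{-1}E|\nabla F|^2$, and $\|F-EF\|_r\le C\sqrt{r/\alpha}\,\|\nabla F\|_r$ for $r\ge2$. If $F$ is 1-Lipschitz, then $P(|F-EF|>t)\le2e^{-\alpha t^2/2}$.
- **(F2)** If $\nu'\propto e^{-U'}$, then $\alpha^2W_2^2(\nu',\nu)\le2\alpha\,\mathrm{KL}(\nu'\|\nu)\le E_{\nu'}|\nabla U-\nabla U'|^2$.
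- **(F3)** Integration by parts gives $E\nabla U=0$, $E|\nabla U|^2=E\operatorname{tr}\nabla^2U$ and $E|\theta-\arg\min U|^2\le K/\alpha$.

Write $|x|_H^2=x^\top Hx$. If $H=I+\sum_j\omega_jb_jb_j^\top$ with $\omega_j>0$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_j\alpha_jb_j\Big|_{H^{-1}}^2\le\sum_j\alpha_j^2/\omega_j. \tag{5}$$

By (1) and (2), the Hessians of $G$ and of every $G_c$ lie between $I$ and $\Lambda I$ for some $\Lambda\le e^{C\ell}$. A quantity is *negligible* if it is at most $e^{-c_0\ell^2}$. This property survives multiplication by $e^{C\ell}$ and taking fixed roots.

## B Proof of Proposition 4.1

Change variables so that $H=I$, and write $U$ for the surrogate potential as a function of $z$. With $\beta_j=H^{-1/2}b_j$, we have
$$\tfrac12I\preceq\nabla^2U\preceq2I,\qquad|\beta_j|\le\delta,\qquad\sum_jw_j(u_j)\beta_j\beta_j^\top\preceq I. \tag{6}$$
Distances in the new variables dominate the old ones.

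**Step 1: stationary trajectories have small Taylor coefficients.** Let $z(t)$ solve $\ddot z=-\nabla U(z)$ from an initial condition $(z,p)$ with law proportional to $e^{-U(z)-|p|^2/2}$. The flow preserves this law.

Put $Z_k=z^{(k)}(0)/k!$. This is a smooth function of $(z,p)$ with polynomial growth, and stationarity gives $EZ_k=0$ for $k\ge1$. Define
$$D_k=\|\nabla_{(z,p)}Z_k\|,\qquad X_k=\max_j|\beta_j^\top Z_k|,\qquad X(t)=R\sum_{k=1}^nX_kt^k.$$
Here $R=Cn$ is chosen, using (2), so that $|\varphi_j^{(m+2)}|\le m!\,R^mw_j(u_j)$ for $1\le m\le n$. Let $\Xi$ be the smallest number $\ge4$ with $X(1/\Xi)\le1/2$. It has finite moments of all orders.

Let $A_i$ be the $i$-th Taylor coefficient of $t\mapsto\nabla^2U(z(t))$. Then $\|A_0\|\le2$. For $1\le i\le n$, (6) shows that $\|A_i\|$ is at most the coefficient of $t^i$ in $\sum_{m\ge1}X(t)^m$. Hence $\sum_{i\le n}\|A_i\|\Xi^{-i}\le3$.

Differentiating the flow in its initial condition gives $D_0=D_1=1$ and
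$$(k+2)(k+1)D_{k+2}\le\sum_{i=0}^k\|A_i\|D_{k-i}.$$
Thus $S=\sum_{k\le n+2}D_k\Xi^{-k}$ satisfies $S\le\frac54+\frac3{32}S$. It follows that
$$D_k\le2\,\Xi^k\qquad(k\le n+2). \tag{7}$$

We now bound $\Xi$ in terms of itself. Put $r=n^2$. By (F1) and (7), for $1\le k\le n$,
$$EX_k^{r/k}\le J\,(Cn\delta)^{r/k}\,E\,\Xi^r.$$
If $\Xi>4$, then $X(1/\Xi)=1/2$, so $\Xi^k\le2nRX_k$ for some $k\le n$. Therefore
$$E\,\Xi^r\le4^r+\sum_{k=1}^nJ(Cn^3\delta)^{r/k}\,E\,\Xi^r\le4^r+nJ2^{-n}E\,\Xi^r,$$
because $Cn^3\delta\le1/2$ for large $\ell$. Since $nJ2^{-n}\le1/2$, we get $E\,\Xi^r\le2\cdot4^r$. The Poincaré inequality and (7) now yield
$$\|Z_{n+2}\|_{L^2}\le C\sqrt K\,4^n. \tag{8}$$

**Step 2: the numerical step contracts everywhere.** Let $t_i$ and $\lambda_i>0$ be the Gauss–Legendre nodes and weights. Exactness of the quadrature gives $\int_0^1|\mathcal IF|^2=\sum_i\lambda_i|F(t_i)|^2$. Hence $\mathcal KF(t)=\int_0^t(t-s)\mathcal IF(s)\,ds$ satisfies
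$$\|\mathcal KF\|_\infty\le\|F\|_\infty,\qquad\mathcal KF(1)=\sum_i\lambda_i(1-t_i)F(t_i). \tag{9}$$
The weights in the second formula are positive and sum to $1/2$.

Fix $p$. Induction in (3) shows that $\|\nabla_zz^i(t)-I\|\le4\tau^2$ for all $i$ and $t$. The second formula in (9), together with (6), then gives
$$\|\nabla_zz^n(1)\|\le1-\tau^2/4+4\tau^4\le1-1/512. \tag{10}$$

**Step 3: the numerical step is accurate at stationarity.** Put $F(t)=\nabla U(z(\tau t))$, and let $P$ be its Taylor polynomial of degree $n-1$ at zero. The integral form of the remainder, stationarity and (8) give
$$\big\|\,\|F-P\|_\infty\big\|_{L^2}\le\tau^n(n+2)^3\|Z_{n+2}\|_{L^2}\le Cn^32^{-n}\sqrt K.$$
Since $\mathcal IP=P$, (9) implies that $e_i=\sup_{t\le1}|z^i(t)-z(\tau t)|$ obeys
$$e_{i+1}\le2\tau^2e_i+2\tau^2\|F-P\|_\infty.$$
Also $\|e_0\|_{L^2}\le\tau^2\sqrt{2K}$ by (F3). Thus $\|e_n\|_{L^2}\le Cn^32^{-n}\sqrt K$.

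By (10), each step multiplies the $W_2$ distance to the surrogate by at most $1-1/512$, and then adds at most $\|e_n\|_{L^2}$. The initial distance is at most $2|\nabla G(c)|+\sqrt{2K}$. Summing the geometric series completes the proof. ∎

## C Proof of Theorem 4.2

### C.1 How a Moment Measure Moves

For $s\in[0,1]$, consider
$$U_s(z)=q_s^\top z+\tfrac12|z|^2+\sum_j\varphi_{j,s}(b_j^\top z),\qquad\varphi_{j,s}=\varphi_{j,0}+s\psi_j,$$
where $q_s$ is smooth in $s$, and each derivative of $\varphi_{j,0}$ and $\psi_j$ of order at least two is bounded. Assume that, for positive weights $\omega_{j,s}$,
$$\tfrac12\omega_{j,s}\le\varphi_{j,s}''\le2\omega_{j,s},\qquad|\varphi_{j,s}'''|\le C\omega_{j,s},\qquad|\psi_j''|\le\gamma_j.$$
Write $E_s$ for expectation under the law proportional to $e^{-U_s}$, and $\pi_s$ for the law of $\nabla U_s$.

Put $\Psi=\partial_sU_s$ and $\mathcal L=-\sum_k\partial_k^2+\nabla U_s\cdot\nabla$. The function $f=\int_0^\infty e^{-t\mathcal L}(\Psi-E_s\Psi)\,dt$ solves $\mathcal Lf=\Psi-E_s\Psi$. By strong convexity, all derivatives of the Langevin flow in its starting point decay exponentially. Hence $f$ and its derivatives have polynomial growth, which justifies the integrations by parts below. In particular,
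$$\frac d{ds}E_sF=-\operatorname{Cov}_s(F,\Psi)=-E_s[\nabla F\cdot\nabla f]. \tag{11}$$
Define
$$\Gamma_s^2=\sum_j\gamma_j^2/\omega_{j,s},\qquad\mathcal E_s^2=\sum_j\omega_{j,s}E_s(b_j^\top\nabla f)^2.$$

**Lemma C.1.** *We have $W_2(\pi_0,\pi_1)\le C\delta\int_0^1(\Gamma_s+\mathcal E_s)\,ds$. Moreover:*

1. *If $E_sz$ does not depend on $s$, then $\mathcal E_s\le2\delta\Gamma_s$.*
2. *If every $\psi_j$ vanishes, then $\mathcal E_s\le2|\dot q_s|_{H^{-1}}$, where $H=I+\sum_j\omega_{j,s}b_jb_j^\top$.*

*Proof.* We suppress $s$. Differentiating the equation for $f$ gives
$$\mathcal L\nabla f+\nabla^2U\,\nabla f=\nabla\Psi. \tag{12}$$
For a test function $F$, (11) and (12) imply
$$\frac d{ds}E\,F(\nabla U)=E\big[\nabla F(\nabla U)\cdot\mathcal L\nabla f\big].$$
Thus $\pi_s$ solves a continuity equation whose velocity has $L^2$ norm at most $\|\mathcal L\nabla f\|_{L^2}$. The $W_2$ distance between the endpoints of such a curve is at most the integral of this norm [20, Theorem 8.3.1].

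Let $T=\nabla^2f$. Take the inner product of (12) with $\mathcal L\nabla f$ and integrate by parts:
$$E|\mathcal L\nabla f|^2+E\operatorname{tr}(T\,\nabla^2U\,T)=E\sum_j\big(\psi_j''-\varphi_j'''\,b_j^\top\nabla f\big)\,b_j^\top Tb_j.$$
Put $Y^2=\sum_j\omega_jE|Tb_j|^2$. The trace term is at least $Y^2/2$. Since $|b_j^\top Tb_j|\le\delta|Tb_j|$, the right side is at most $\delta Y(\Gamma+C\mathcal E)$. Maximizing over $Y$ gives
$$E|\mathcal L\nabla f|^2\le\tfrac12\delta^2(\Gamma+C\mathcal E)^2,$$
which proves the first claim.

Next, take the inner product of (12) with $\nabla f$. This gives
$$\tfrac12\mathcal E^2\le\tfrac12E|\nabla f|_H^2\le E[\nabla\Psi\cdot\nabla f].$$
In case 2, $\nabla\Psi=\dot q$, and the claim follows by Cauchy–Schwarz. In case 1, (11) gives $E\nabla f=0$, so the right side equals $\sum_j\operatorname{Cov}(\psi_j'(b_j^\top z),b_j^\top\nabla f)$. By (F1), $\operatorname{Var}\psi_j'(b_j^\top z)\le\delta^2\gamma_j^2$. The sum is therefore at most $\delta\Gamma\mathcal E$. ∎

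### C.2 Typical Centers

Let $\bar\theta$ be the mean of $\mu$. Put $\bar w_j=w_j(b_j^\top\bar\theta)$ and
$$\Omega=\{\theta:\max_j|b_j^\top(\theta-\bar\theta)|\le\rho/4\}.$$
By (F1), $\mu(\Omega^c)\le2J\exp(-\rho^2/32\delta^2)$, which is negligible. For a center $c$, write $v_{j,c}'(u)=v_j'(u_j)+\varphi_j'(u-u_j)$ for the surrogate version of $v_j'$.

**Lemma C.2.** *Uniformly over $c\in\Omega$ and $j$, the following are negligible:*
$$W_2(\mu_c,\mu),\qquad\mathrm{TV}(\mu_c,\mu),\qquad W_2(\pi_c,\pi),\qquad\big|E_{\mu_c}v_{j,c}'(b_j^\top\theta)-E_\mu v_j'(b_j^\top\theta)\big|.$$

*Proof.* The difference $\nabla G_c-\nabla G$ vanishes on $\Omega$ and is $2\Lambda$-Lipschitz. Its $L^2(\mu)$ norm is thus at most $2\Lambda\|\theta-\bar\theta\|_{L^4}\,\mu(\Omega^c)^{1/4}$, which is negligible. The same argument applies to $v_{j,c}'-v_j'$. Fact (F2) and Pinsker's inequality give the first two claims. The last two follow because $\nabla G_c$ and $v_{j,c}'$ are $e^{C\ell}$-Lipschitz. ∎

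Define the centered item scores
$$r_j(\theta)=v_{j,\bar\theta}'(b_j^\top\theta)-E_{\mu_{\bar\theta}}v_{j,\bar\theta}'.$$
A bad center may lose the curvature of a set $S$ of items, and $S$ may depend on $\theta$. The next lemma controls the scores of these items using only the curvature of the others. Write $\bar w(S)=\sum_{j\in S}\bar w_j$.

**Lemma C.3.** *There is a set $\mathcal T\subset\Omega$, with $\mu(\mathcal T^c)$ negligible, such that for all $\theta\in\mathcal T$, all $S\subset\{1,\dots,J\}$ and all $a\in\mathbb R^K$,*
$$\Big|\sum_{j\in S}r_j(\theta)\,b_j^\top a\Big|\le C\ell^2\sqrt{\bar w(S)}\,\Big(|a|^2+\sum_{j\notin S}\bar w_j(b_j^\top a)^2\Big)^{1/2}.$$

*Proof.* On $\Omega$ we have $|r_j|\le\bar w_j$, by (2), (F1) and Lemma C.2.

For $t\in\mathbb R^J$, put $\|t\|_{\bar w}^2=\sum_j\bar w_jt_j^2$. By (5), $\sum_jt_jr_j$ is $2\|t\|_{\bar w}$-Lipschitz in the norm defined by $\nabla^2G(\bar\theta)$. Hence (F1) gives
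$$\mu_{\bar\theta}\Big(\Big|\sum_jt_jr_j\Big|>x\|t\|_{\bar w}\Big)\le2e^{-x^2/16}. \tag{13}$$

The dual Sudakov inequality [21] states that, for any seminorm, the Euclidean unit ball has an $\alpha$-net of log-cardinality at most $C(E\|\xi\|)^2/\alpha^2$, where $\xi$ is standard Gaussian. For the seminorm $\max_j|b_j^\top a|$, it provides $2^{-k}$-nets $\mathcal N_k$ with $\log|\mathcal N_k|\le C4^k\ell$. We take $\mathcal N_0=\{0\}$. To each $a_k\in\mathcal N_k$, associate the vector
$$t_j^k=\operatorname{sign}(b_j^\top a_k)\big(|b_j^\top a_k|-2^{1-k}\big)_+.$$
Let $\mathcal T$ be the subset of $\Omega$ on which
$$\Big|\sum_jr_j(t_j^k-t_j^{k-1})\Big|\le C2^k\ell\,\|t^k-t^{k-1}\|_{\bar w} \tag{14}$$
for all $k\ge1$ and all pairs in $\mathcal N_k\times\mathcal N_{k-1}$. By (13), a union bound and Lemma C.2, $\mu(\mathcal T^c)$ is negligible.

Now fix $\theta\in\mathcal T$, $S$ and $a$, scaled so that the last factor in the lemma is one. Put $W=\bar w(S)$. If $W\le1$, the left side is at most $\delta W\le\sqrt W$. Otherwise, choose $k_*$ with $W\le4^{k_*}<4W$. By (1), $k_*\le C\ell$.

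Choose net points $a_k$ approximating $a$, for $k\le k_*$. Then
$$t^0=0,\qquad|t_j^k|\le|b_j^\top a|,\qquad|t_j^k-b_j^\top a|\le3\cdot2^{-k}.$$
Each $t^k$ is supported on $S'=\{j:|b_j^\top a|>2^{-k_*}\}$, and $\bar w(S')\le W+4^{k_*}\le5W$. Hence $\|t^k-t^{k-1}\|_{\bar w}\le9\cdot2^{-k}\sqrt{5W}$. Summing (14) over $k$ gives
$$\Big|\sum_jr_jt_j^{k_*}\Big|\le C\ell^2\sqrt W.$$
This sum differs from the one in the lemma by at most
$$3\cdot2^{-k_*}W+\sum_{j\in S'\setminus S}\bar w_j|b_j^\top a|\le3\sqrt W+2^{k_*}\le5\sqrt W.\qquad∎$$

### C.3 Completing the Proof

Fix $c^*\in\mathcal T$ and $c\in\mathbb R^K$. Use the index 0 for objects centered at $c^*$ and the index 1 for objects centered at $c$. Put
$$\Delta=|\nabla G(c)-\nabla G(c^*)|,\qquad x_j=b_j^\top(c-c^*),$$
$$\omega_{j,0}=w_j(b_j^\top c^*),\qquad\omega_{j,1}=w_j(b_j^\top c),\qquad\omega_j^+=\max(\omega_{j,0},\omega_{j,1}).$$

Expanding $(c-c^*)^\top(\nabla G(c)-\nabla G(c^*))$ gives
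$$\sum_jx_j\big(v_j'(b_j^\top c)-v_j'(b_j^\top c^*)\big)\le\Delta|c-c^*|-|c-c^*|^2\le\Delta^2/4.$$
Since $\log w_j$ is 1-Lipschitz, the $j$-th term is at least $\omega_j^+|x_j|(1-e^{-|x_j|})$. Therefore
$$\sum_j\omega_j^+\min(x_j^2,1)\le C\Delta^2. \tag{15}$$

Moment measures are invariant under translation of the potential. It therefore suffices to join $G_{c^*}(c^*+z)$ to $G_c(c+z)$, which we do in two stages.

**Stage 1: change the items while holding the mean fixed.** Interpolate $\varphi_{j,s}$ and $\omega_{j,s}$ linearly. Start from $q_0=\nabla G(c^*)$, and choose $q_s$ so that $E_sz$ is constant. The map from $q$ to the mean is a diffeomorphism of $\mathbb R^K$, so $q_s$ exists and is smooth.

By (2), we may take $\gamma_j=C\omega_j^+\min(|x_j|,1)$. Also $\omega_{j,s}\ge\min(s,1-s)\,\omega_j^+$. Hence (15) gives $\Gamma_s\le C\Delta/\sqrt{\min(s,1-s)}$. By case 1 of Lemma C.1,
$$\int_0^1(\Gamma_s+\mathcal E_s)\,ds\le C\Delta. \tag{16}$$
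This stage therefore moves the moment measure by at most $C\delta\Delta$.

**Stage 2: restore the linear term.** Move $q$ linearly from $q_1$ to $\nabla G(c)$. Put $H=\nabla^2G(c)$. By case 2 of Lemma C.1, this moves the moment measure by at most
$$C\delta\,|\nabla G(c)-q_1|_{H^{-1}}\le C\delta\big(\Delta+|q_1-q_0|_{H^{-1}}\big). \tag{17}$$

It remains to bound $q_1-q_0$. Put $m_j(s)=E_s\varphi_{j,s}'(b_j^\top z)$ along the first stage. Since $E_s\nabla U_s=0$ and the mean is fixed,
$$q_1-q_0=-\sum_j\big(m_j(1)-m_j(0)\big)b_j.$$
Because $c^*\in\Omega$, Lemma C.2 and (F1) give $E_s|b_j^\top z|\le1$ for all $s$ and $j$. Let $S=\{j:|x_j|>1\}$. We bound three parts of the sum in the $H^{-1}$ norm.

*The terms with $j\notin S$.* By (11),
$$\dot m_j=E_s\psi_j'-E_s[\varphi_{j,s}''\,b_j^\top\nabla f].$$
Here $|E_s\psi_j'|\le\gamma_j$, because $\psi_j'(0)=0$. Also $\omega_{j,s}\le e\,\omega_{j,1}$. Hence
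$$\sum_{j\notin S}\dot m_j^2/\omega_{j,1}\le C(\Gamma_s+\mathcal E_s)^2.$$
By (5) and (16), these terms contribute at most $C\Delta$.

*The terms $m_j(1)$ with $j\in S$.* We have $|m_j(1)|\le2\omega_{j,1}$. By (5) and (15), these contribute at most $C\Delta$.

*The terms $m_j(0)$ with $j\in S$.* By Lemma C.2, $m_j(0)=-r_j(c^*)$ up to a negligible error. We have $\bar w(S)\le C\Delta^2$ by (15), and $\bar w_j\le C\omega_{j,1}$ for $j\notin S$. Lemma C.3 therefore gives
$$\Big|\sum_{j\in S}r_j(c^*)b_j\Big|_{H^{-1}}\le C\ell^2\Delta.$$

Inserting these bounds in (17) and adding Stage 1, we obtain $W_2(\pi_c,\pi_{c^*})\le C\delta\ell^2\Delta$, up to a negligible term. By Lemma C.2, $W_2(\pi_{c^*},\pi)$ is negligible. Since $\delta=\ell^{-4}$, the theorem follows. ∎

## D Proofs of Theorem 3.1 and Corollary 3.2

**The inner loop.** Fix $y$. Let $g_k$ be the value of $\nabla G(c)$ after $k$ rounds, and put $e_k=W_2(\mathrm{Law}(g_k),\pi)$. By (F3), $\pi$ and every $\pi_c$ have second moment at most $K\Lambda$. Since $g_0=0$, we have $e_0\le\sqrt{K\Lambda}$.

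Couple $g_k$ optimally with $g^*\sim\pi$, and put $c^*=(\nabla G)^{-1}(g^*)$, so that $c^*\sim\mu$. Apply Theorem 4.2 when $c^*\in\mathcal T$, and the second moment bound otherwise. Convexity of $W_2^2$ under mixtures, Proposition 4.1 and the Lipschitz bound on $\nabla G_c$ give
$$e_{k+1}\le C\ell^{-2}e_k+e^{-c_0\ell^2}+C\Lambda n^32^{-n}\big(e_k+\sqrt{K\Lambda}\big)\le\tfrac12e_k+e^{C\ell}2^{-n}.$$
For large $\ell$, the constant in the last exponent does not depend on $C_1$.

The map $(\nabla G)^{-1}$ is 1-Lipschitz, and returning to the original coordinates shrinks distances. After $n$ rounds, the law of $c$ is therefore within $\varepsilon_1=e^{C\ell}2^{-n}$ of $\mu$ in $W_2$, uniformly in $y$.

**The outer loop.** The exact proximal step is a Gibbs sampler, so it preserves $\Pi$. By (F2), the conditional laws given $y$ and $y'$ are within $|y-y'|/(1+h)$ in $W_2$. Each implemented step thus divides the distance to $\Pi$ by $1+h$ and adds at most $\varepsilon_1$. The initial distance is at most $\sqrt K$. Hence the final distance is at most
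$$e^{-n/2}\sqrt K+2\varepsilon_1/h\le\varepsilon\sigma,$$
provided that $C_1$ is large enough.

**Total variation.** Convolving two laws with $N(0,\sigma^2I)$ leaves them at total variation distance at most $W_2/(2\sigma)$, which here is at most $\varepsilon/2$.

Next, $E_\Pi\nabla V=0$ and $\nabla^2V\preceq(1+JAL^2)I$. Hence the Kullback–Leibler divergence from $\Pi$ to its translate by $a$ is at most $(1+JAL^2)|a|^2/2$. By Pinsker's inequality, the convolution moves $\Pi$ by at most $\frac\sigma2\sqrt{K(1+JAL^2)}=\varepsilon/2$. The total error is at most $\varepsilon$.

**Cost and precision.** There are $O(n/h)=O(\kappa^2\ell^9)$ outer steps. Each has $n$ rounds, and each round uses one fit and $O(n^3)$ solves. This gives the stated counts.

An inexact fit is an exact fit for a perturbed value of $g_k$. An inexact solve adds an error to the contraction in (3). All three loops contract, so errors of size $e^{-C'\ell}$ change the final $W_2$ bound by at most $e^{(C-C')\ell}$. This is harmless for large $C'$, and Theorem 3.1 follows. ∎

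**Proof of Corollary 3.2.** Every fit or solve after initialization minimizes a strongly convex function with condition number at most $1+hA\|B\|^2$. The initial fit has condition number at most $1+A\|B\|^2$. For condition number $\chi$, accelerated gradient descent reduces the error by a factor $r$ in $O(\sqrt\chi\log(\chi r))$ iterations [22], each costing $O(1)$ passes.

By the contraction estimates above, the inputs to these problems have $L^2$ norms at most $e^{C\ell}(1+L\max_j|v_j'(0)|)$. Jensen's inequality then bounds the expected logarithmic factors. The expected total is
$$\tilde O\Big(\kappa^2\sqrt{1+hA\|B\|^2}+\sqrt{1+A\|B\|^2}\Big)=\tilde O\big(\kappa^2+\kappa\sqrt A\,\|B\|\big).\qquad∎$$

## E Proof of Proposition 5.1

Fix $x$, and let $X$ be a standard Gaussian conditioned to lie in $I-x$. The monotone map from a standard Gaussian to its restriction to a convex set is 1-Lipschitz [23]. Thus $X-EX$ has the law of $S(Z)$, where both $S(z)$ and $R(z)=z-S(z)$ are nondecreasing, 1-Lipschitz and centered. In particular, $|S(z)|$ and $|R(z)|$ are at most $|z|+1$.

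For small complex $t$,
$$v(x+t)=v(x)-t\,EX-\log F(t),\qquad F(t)=e^{-t^2/2}Ee^{tS(Z)}.$$
Consequently,
$$1\ge v''(x)=1-ES^2=E[R(Z+S)]\ge E[RZ]=ER'\ge\sqrt{2/\pi}\,E|R|.$$
Here we used that nondecreasing functions of $Z$ are positively correlated, followed by Gaussian integration by parts and the Gaussian $L^1$ Poincaré inequality.

For $|t|\le1$, comparison with $Ee^{tZ}=e^{t^2/2}$ gives
$$|F(t)-1|\le C|t|\,E\big[|R|\,e^{|t|(|Z|+1)}\big].$$
Split the expectation at $|Z|=T:=C\sqrt{\log(e/\eta)}$. For $|t|\le1/T$, the inner part is at most $Cv''(x)$, and the outer part is at most $\eta$.

On the disc of radius $\varrho=c_0/T$, with $c_0$ small, we therefore have $|F-1|\le1/2$ and $|\log F|\le C\varrho\,(v''(x)+\eta)$. Cauchy's estimate now gives, for $m\ge1$,
$$|v^{(m+2)}(x)|\le C(m+2)!\,\varrho^{-m-1}(v''(x)+\eta)\le m!\,(C\varrho^{-2})^m(v''(x)+\eta).$$
Since $\varrho^{-2}\le C\log(e/\eta)$, the proposition follows. ∎
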